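# A Short Proof of the Jawaid–Smith Submodularity Theorem for Sensor Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the scheduling of sensors for a Kalman filter, where the objective is the reduction in the log determinant of the terminal error covariance. Jawaid and Smith proved that this objective is monotone and sequence submodular if the dynamics are invertible, there is no process noise, and the initial covariance and measurement matrices satisfy Lyapunov inequalities. We give a short proof of their theorem under the same hypotheses. The hypotheses place the data of the filter in a cone that the filter preserves, so the covariance recursion never has to be solved.

We also shorten the proof of their greedy guarantee, which additionally requires uncorrelated sensor noises. The argument raises the factor from about $0.47$ to $1-(1+1/T)^{-T}\ge 1/2$ for horizon $T$. For the factor $1/2$, the Lyapunov inequalities can be replaced by the condition $|\det A|\le 1$ on the dynamics matrix.

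## 1 Introduction

A battery-powered sensor network usually cannot afford to read every sensor at every time step. Its operator must choose which sensors to use and when, and the number of possible schedules grows exponentially with the horizon. It is therefore useful to know when a greedy choice is provably good.

In the model studied here, a state evolves as $x_{t+1}=Ax_t+w_t$, and $k$ out of $m$ noisy scalar sensors are read at each step. A Kalman filter combines the readings. The value of a schedule is the amount by which it lowers the log determinant of the error covariance.

*Related work:* Jawaid and Smith [6,7] showed that this value can fail to be submodular as a function of the schedule. Their main theorem [7, Thm. 13] gives sufficient conditions for monotonicity and sequence submodularity: $A$ is invertible, the process noise is zero, and the initial covariance and measurement matrices satisfy Lyapunov inequalities. From it they derive a greedy guarantee of $1-e^{-(1-1/e)}\approx0.47$ [7, Thm. 15], with a proof that assumes uncorrelated sensor noises. The recent survey [2, Sec. 9.3.2] reports the same conditions and constant, and we know of no other proof of the theorem. A related criterion, for measurements with time-varying noise variances, appears in [12]. Order preservation by the covariance update is standard (see [11]), as is the propagation of a matrix inequality along a Riccati recursion with fixed sensors [3].

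*Greedy algorithms and submodularity:* The basic greedy analyses are due to Nemhauser, Wolsey and Fisher [4,8], and a version for sequences is given in [1]. Shamaiah, Banerjee and Vikalo [9] applied them to the log determinant over one time step. Tzoumas, Jadbabaie and Pappas [10] used [4] to obtain a factor of $1/2$ over many steps when the objective is the log determinant of the covariance of the whole trajectory. Theirs is the closest precedent for our factor of $1/2$.

*Contributions:* Our main contribution is a short proof of [7, Thm. 13], stated below as Theorem 4. The original proof solves the covariance recursion, establishes a lemma on matrix powers, and matches the terms of two sums through an index inequality. We replace these steps with the observation that a certain cone is invariant. Second, for invertible dynamics with no process noise and uncorrelated sensor noises, Theorem 6 gives the factor $1/2$ when $|\det A|\le1$, and the factor $1-(1+1/T)^{-T}$ under the Lyapunov inequalities. The proofs rely only on elementary matrix facts.

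## 2 Preliminaries

This section fixes the terminology, which agrees with [7], and records the matrix facts that we use.

### 2.1 Sequence Functions

Consider finite sequences over a base set. We write $\emptyset$ for the empty sequence and $\sigma\parallel\tau$ for concatenation. We write $\sigma\subseteq\tau$ if $\sigma$ is a subsequence of $\tau$, not necessarily a consecutive one. For a real function $F$ of sequences, let $\Delta(\eta\mid\sigma):=F(\sigma\parallel\eta)-F(\sigma)$.

**Definition 1 (Monotonicity)** *We call $F$ monotone non-decreasing if $\sigma\subseteq\tau$ implies $F(\sigma)\le F(\tau)$.*

**Definition 2 (Submodularity)** *We call $F$ sequence submodular if $\sigma\subseteq\tau$ implies $\Delta(\eta\mid\sigma)\ge\Delta(\eta\mid\tau)$ for every sequence $\eta$.*

### 2.2 The Log Determinant

The positive semidefinite order $\preceq$ is preserved by congruence. If $0\prec X\preceq Y$, then $Y^{-1}\preceq X^{-1}$ and $\det X\le\det Y$. Sylvester's identity states that $\det(I+PQ)=\det(I+QP)$. These facts can be found in [5]. For $X\succ0$ and $G\succeq0$, define

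$$\delta(G\mid X):=\log\det(X+G)-\log\det X .$$

**Lemma 3** *If $0\prec X\preceq Y$ and $G\succeq 0$, then $\delta(G\mid X)\ge\delta(G\mid Y)$.*

**PROOF.** Sylvester's identity gives $\delta(G\mid X)=\log\det(I+G^{1/2}X^{-1}G^{1/2})$, and $X^{-1}\succeq Y^{-1}$. □

## 3 The Scheduling Problem

Let $A\in\mathbb R^{n\times n}$, and let $W\succeq0$ be the process noise covariance. Sensor $i$ observes $c_i^\top x_t$ plus noise, where $c_i^\top$ is row $i$ of $C\in\mathbb R^{m\times n}$. The sensor noises have covariance $V\succeq 0$. A nonempty set $s$ of at most $k$ sensors has the *measurement matrix*

$$D_s:=C_s^\top V_s^{-1}C_s\succeq0 .$$

Here $C_s$ consists of the rows of $C$ indexed by $s$, and $V_s$ is the corresponding principal submatrix of $V$. As in [7], the inverses appearing in the model are assumed to exist.

Let $\mathcal S$ be the family of $k$-element sets of sensors. A *schedule* is a sequence over $\mathcal S$. Starting from $\Sigma(\emptyset)=\Sigma_0\succ0$, the filter covariance and the objective are

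$$
\begin{aligned}
\Sigma(\sigma\parallel s)&=\big((A\Sigma(\sigma)A^\top+W)^{-1}+D_s\big)^{-1},\\
F(\sigma)&=\log\det\Sigma_0-\log\det\Sigma(\sigma).
\end{aligned}\tag{1}
$$

The problem is to maximize $F$ over schedules of a given length $T\ge1$.

When $A$ is invertible and $W=0$, we work with the information matrix $J(\sigma):=\Sigma(\sigma)^{-1}\succ0$. The recursion becomes

$$J(\sigma\parallel s)=\mathcal LJ(\sigma)+D_s,\qquad\text{where }\ \mathcal LX:=A^{-\top}XA^{-1}.\tag{2}$$

The map $\mathcal L$ is linear and preserves $\preceq$. It adds the constant $\gamma:=-2\log|\det A|$ to the log determinant, so

$$\Delta(s\mid\sigma)=\gamma+\delta\big(D_s\mid\mathcal LJ(\sigma)\big).\tag{3}$$

## 4 Conditions for Submodular Scheduling

We state the main theorem first and then turn to the greedy algorithm.

### 4.1 Sequence Submodularity

The following theorem is proved in Appendix A, directly from (2), (3) and Lemma 3.

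**Theorem 4 (Jawaid and Smith [7, Thm. 13])** *The objective (1) satisfies $F(\emptyset)=0$. Suppose that $A$ is invertible, $W=0$, and*

$$A\Sigma_0A^\top\preceq\Sigma_0,\qquad A^\top D_sA\preceq D_s\quad\text{for all }s\in\mathcal S.\tag{4}$$

*Then $F$ is monotone non-decreasing and sequence submodular.*

**Remark 5 (Comparison with the original proof)** *Both proofs use Sylvester's identity to reduce the theorem to the inequality $J(\sigma)\preceq J(\tau)$ for $\sigma\subseteq\tau$. That reduction is due to [7]. There the inequality is proved by expanding both sides in powers of $A$ [7, eq. (7)], bounding the position of each entry of $\sigma$ within $\tau$, and applying [7, Lemma 16] separately to the initial and measurement terms. Here we note that both conditions in (4) have the form $X\preceq\mathcal LX$, and that (2) preserves this property. No expansion, powers of $A$, or positions are needed.*

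### 4.2 The Greedy Guarantee

The greedy algorithm of [7] builds $g=(g_1,\dots,g_T)$ in time order. Write $J_t$ and $F_t$ for the information matrix and value of the prefix $(g_1,\dots,g_t)$. At step $t$ the algorithm starts with $u=\emptyset$. It then adds, $k$ times, a sensor $i\notin u$ maximizing $\log\det(\mathcal LJ_{t-1}+D_{u\cup\{i\}})$, and sets $g_t=u$. Ties are broken arbitrarily.

**Theorem 6** *Suppose that $A$ is invertible, $W=0$, and $V$ is diagonal. The greedy algorithm can be run in $O(Tkmn^2+Tn^3)$ arithmetic operations, and the following hold for every schedule $o$ of length $T$.*

*(i) If $|\det A|\le1$, then $F(g)\ge\frac12F(o)$.*

*(ii) If (4) holds, then $F(g)\ge\big(1-(1+1/T)^{-T}\big)F(o)$.*

Taking determinants in $A\Sigma_0A^\top\preceq\Sigma_0$ gives $|\det A|\le1$. Since $1/2>1-e^{-(1-1/e)}$, part (i) already yields the guarantee proved in [7, Thm. 15], and its proof does not use Theorem 4. The exchange argument below is that of [4], and the recurrence in part (ii) is a variant of those in [1,8]. The rank-one implementation follows [9].

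**PROOF.** Since $V$ is diagonal, $D_s=\sum_{i\in s}d_i$ with $d_i:=c_ic_i^\top/V_{ii}$. By Lemma 3, $\delta$ is subadditive in its first argument:

$$\delta(G+H\mid X)=\delta(G\mid X)+\delta(H\mid X+G)\le\delta(G\mid X)+\delta(H\mid X).$$

Fix $1\le t\le T$ and $s\in\mathcal S$. Let $i_1,\dots,i_k$ be the sensors chosen at step $t$, in order. Put $X_r:=\mathcal LJ_{t-1}+d_{i_1}+\dots+d_{i_r}$ for $0\le r\le k$, so that $X_r\preceq X_k=J_t$. List $s$ as $j_1,\dots,j_k$ with $j_r=i_r$ whenever $i_r\in s$. Then $j_r$ was still available when $i_r$ was chosen. Subadditivity, Lemma 3 and the greedy rule give

$$
\delta(D_s\mid J_t)\le\sum_{r=1}^k\delta(d_{j_r}\mid X_{r-1})\le\sum_{r=1}^k\delta(d_{i_r}\mid X_{r-1})=F_t-F_{t-1}-\gamma.\tag{5}
$$

(i) By (2), $\mathcal L^{T-t}J_t\preceq J_T$ for $0\le t\le T$. The case $t=0$, together with (2) along $o$, gives $J(o)\preceq J_T+\sum_{t=1}^T\mathcal L^{T-t}D_{o_t}$. Applying $\mathcal L$ to both arguments leaves $\delta$ unchanged. Hence subadditivity, Lemma 3 and (5) yield

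$$
F(o)-F_T\le\sum_{t=1}^T\delta\big(\mathcal L^{T-t}D_{o_t}\mid\mathcal L^{T-t}J_t\big)=\sum_{t=1}^T\delta(D_{o_t}\mid J_t)\le F_T-T\gamma .
$$

Since $\gamma\ge0$, we obtain $F(o)\le2F_T$.

(ii) Let $\sigma=(g_1,\dots,g_t)$ with $1\le t\le T$. Inequality (A.1) in the appendix gives $J_t\preceq\mathcal LJ_t$. By (3), Lemma 3 and (5), every $s\in\mathcal S$ therefore satisfies $\Delta(s\mid\sigma)\le F_t-F_{t-1}$. Theorem 4 now gives

$$F(o)-F_t\le\Delta(o\mid\sigma)\le\sum_{r=1}^T\Delta(o_r\mid\sigma)\le T(F_t-F_{t-1}).$$

This rearranges to $F(o)-F_t\le\frac{T}{T+1}\big(F(o)-F_{t-1}\big)$. Iterating from $F_0=0$ proves (ii).

For the running time, maintain the inverse $P$ of the current matrix $X_r$. The greedy rule maximizes $\delta(d_i\mid X_r)=\log(1+c_i^\top Pc_i/V_{ii})$, so it suffices to compare the numbers $c_i^\top Pc_i/V_{ii}$. Selecting sensor $i$ replaces $P$ by

$$(P^{-1}+d_i)^{-1}=P-\frac{Pc_ic_i^\top P}{V_{ii}+c_i^\top Pc_i}.$$

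There are at most $Tkm$ evaluations and $Tk$ selections, each costing $O(n^2)$. Each of the $T$ time updates $P\mapsto APA^\top$ costs $O(n^3)$. □

The assumption that $V$ is diagonal appears in the proof of [7, Thm. 15], although not in its statement. The next example shows that it cannot simply be dropped.

**Example 7 (Correlated sensor noises)** *Take $n=T=1$, $k=2$, $A=\Sigma_0=1$, $W=0$, and*

$$C=\begin{bmatrix}1&1&\tfrac12&-\tfrac12\end{bmatrix}^\top,\qquad V=I_2\oplus\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix},\qquad 0<\rho<1.$$

*Conditions (4) hold with equality. The greedy algorithm selects $\{1,2\}$, which has value $\log3$. The set $\{3,4\}$ has value $\log\big(1+\frac1{2(1-\rho)}\big)$, which is unbounded as $\rho\to1$.*

## 5 Future Directions and Conclusions

The theorem of Jawaid and Smith rests on one fact: under its hypotheses, the information matrix always satisfies $J\preceq\mathcal LJ$, so no step of the filter loses information. When the sensor noises are also uncorrelated, the same fact gives a greedy factor that increases from $1/2$ towards $1-1/e$ with the horizon.

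We have not determined whether this factor is tight. It would also be useful to find a counterpart of the invariant cone for systems with process noise, where the time update of the information matrix is no longer linear.

## A Proof of the Main Result

**PROOF.** [Proof of Theorem 4] By definition, $F(\emptyset)=0$.

Let $\mathcal K$ be the cone of symmetric matrices $X$ with $X\preceq\mathcal LX$. Since $\mathcal L$ is linear and preserves order, $\mathcal K$ is closed under addition and under $\mathcal L$. Inverting the first inequality in (4) gives $J(\emptyset)\in\mathcal K$, and applying $\mathcal L$ to the second gives $D_s\in\mathcal K$. So the recursion (2) never leaves $\mathcal K$, and for all $\tau$ and $s$,

$$J(\tau)\preceq\mathcal LJ(\tau)\preceq J(\tau\parallel s).\tag{A.1}$$

The relation $J(\sigma)\preceq J(\tau)$ is thus preserved when an entry is appended to $\tau$ alone. By (2), it is also preserved when the same entry is appended to both $\sigma$ and $\tau$. These two moves generate every pair $\sigma\subseteq\tau$ from $(\emptyset,\emptyset)$, so

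$$\sigma\subseteq\tau\implies J(\sigma)\preceq J(\tau).\tag{A.2}$$

Taking log determinants in (A.2) gives $F(\sigma)\le F(\tau)$. By (3) and Lemma 3, (A.2) also gives $\Delta(s\mid\sigma)\ge\Delta(s\mid\tau)$ for every $s\in\mathcal S$. For an arbitrary sequence $\eta$, append its entries one at a time to both $\sigma$ and $\tau$, which preserves the subsequence relation. Summing the resulting inequalities gives $\Delta(\eta\mid\sigma)\ge\Delta(\eta\mid\tau)$. □
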